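\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Beyond the Entropy Bound for\\ Future Information-Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Future Information-Directed Sampling (FIDS) is a policy for Bayesian nonstationary bandits that gives up reward to learn about future optimal arms. With $K$ arms, horizon $n$ and $\sigma$-sub-Gaussian rewards, its known regret bound is $2\sigma\sqrt{2Kn\cH}$, where $\cH$ is the entropy of the sequence of optimal arms. This is twice the known bound for Thompson Sampling. We prove that the same algorithm has regret at most
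\[
\sigma\sqrt{2\bigl(K-1+\tfrac1{4K}\bigr)\,n\,\Phi}\;+\;\min\bigl\{D,\ 2\sigma\cH,\ 2\sigma\sqrt{n\cH}\bigr\}.
\]
Here $\Phi\le\cH$ is the information that rewards carry about future optimal arms, and $D$ is the regret of an oracle that is told those arms. This bound is exact in memoryless environments, polynomially smaller than the entropy bound under Gaussian drift, and less than $1$ on an instance where Thompson Sampling has regret $n/4$. We also prove an entropy bound for FIDS that is strictly below the known Thompson Sampling bound for every $K\ge2$, and guarantees for FIDS with a truncated prediction window.
\end{abstract}

\section{Introduction}

We consider multi-armed bandits whose reward distributions change over time according to a known prior. The standard guarantee for general priors is due to Min and Russo \cite{min}, who extended the information-ratio analysis of Russo and Van Roy \cite{rvr}. They showed that Thompson Sampling (TS) has Bayesian regret at most $\sigma\sqrt{2Kn\cH}$, where $\cH$ is the joint entropy of the $n$ optimal arms.

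TS explores to identify the arm that is optimal now, even when that knowledge is about to expire. Song, Russo and Pacchiano \cite{song} introduced FIDS to avoid this waste: it adds to the expected reward a bonus for information about \emph{future} optimal arms. Their examples show large gains over TS. Their theorem, however, gives only $2\sigma\sqrt{2Kn\cH}$, and it does not cover the truncated-window policy that they train.

Both bounds charge for all of $\cH$ as though the learner had to acquire it through exploration. Much of this entropy may be impossible to anticipate from any rewards, and FIDS makes no attempt to acquire that part. We show that this part can be separated out and costs much less. Our contributions are as follows.

\begin{enumerate}
\item Theorem~\ref{thm:main}(i) replaces $\cH$ in the leading term by the future information $\Phi\le\cH$. The remaining entropy costs an additive term with no factor of $K$, and this term is at most the regret $D$ of an oracle that knows the future optimal arms.
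\item Theorem~\ref{thm:main}(ii) gives the entropy bound $\sigma\sqrt{2Mn\cH}$, with $M\le K-\frac16$ for all $K\ge2$ and $M=K-1+\frac1{4K}$ for $K\ge6$. So the guarantee for FIDS is better than that of \cite{min} on every prior with $\cH>0$.
\item Section~\ref{sec:examples} shows that the first bound changes rates. In particular, it can be bounded while the regret of TS and the rate--distortion bound of \cite{min} are both linear in $n$.
\item Section~\ref{sec:window} covers every window length, including length one, and policies computed from estimates.
\end{enumerate}

Section~\ref{sec:tight} checks the bound against lower bounds. Appendix~\ref{app:related} describes the ideas we take from earlier work.

\section{Preliminaries and Problem Formulation}

We use the model of \cite{song}. There are $n$ rounds and a set $\cA=\{1,\dots,K\}$ of $K\ge2$ arms. An environment $\nu=(\nu_{t,a})$ is drawn from a known prior. Given $\nu$, the rewards $R_{t,a}\sim\nu_{t,a}$ are independent, with means $\mu_{t,a}$. All rewards are integrable. The optimal arm $A_t^\star$ maximizes $\mu_{t,a}$, with a fixed rule for ties.

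In round $t$ the learner draws $A_t$ from a distribution $\pi_t$ determined by the history $\cF_{t-1}=(A_1,R_1,\dots,A_{t-1},R_{t-1})$ and observes $R_t=R_{t,A_t}$. Its internal randomness is independent of $\nu$ and of the rewards. The Bayesian regret is
\[
\Reg(\pi,n)=\E\sum_{t=1}^n\bigl(R_{t,A_t^\star}-R_{t,A_t}\bigr).
\]

\begin{assumption}\label{ass}
There is a known $\sigma>0$ such that, for all $t$ and $a$, conditionally on $\cF_{t-1}$, the variable $R_{t,a}-\E[R_{t,a}\mid\cF_{t-1}]$ is $\sigma$-sub-Gaussian.
\end{assumption}

This is the assumption of \cite{min}. It is written with $\cF_t$ in \cite{song}, but the information-ratio bound used there requires $\cF_{t-1}$.

\medskip\noindent{\bf Notation.}
Logarithms are natural unless a base is shown. The symbols $\E_t$, $H_t$ and $I_t$ denote expectation, entropy and mutual information under the posterior given $\cF_{t-1}$. We write $A^\star_{i:j}=(A_i^\star,\dots,A_j^\star)$, $\cH=H(A^\star_{1:n})$ and $\bR_t=(R_{t,a})_{a\in\cA}$. An empty sequence is a constant, and $A^\star_{n+1}=1$ by convention.

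\subsection{Preliminaries about TS and FIDS}

TS draws $A_t$ from the posterior law of $A^\star_t$. To define FIDS, fix a window length $k\in\{1,\dots,n\}$ and a weight $\lambda>0$. Let $Z_t=A^\star_{t+1:\min(t+k,n)}$, and for $p\in\Delta(\cA)$ let
\[
\Delta_t(p)=\sum_ap(a)\,\E_t[R_{t,A_t^\star}-R_{t,a}],\qquad
g_t(p)=\sum_ap(a)\,I_t(Z_t;R_{t,a}).
\]
The policy FIDS$(k,\lambda)$ plays any
\begin{equation}\label{eq:fids}
\pi_t\in\argmax_{p\in\Delta(\cA)}\Bigl\{\sum_ap(a)\,\E_t[R_{t,a}]+\sigma\sqrt{2\lambda\,g_t(p)}\Bigr\}.
\end{equation}
The algorithm $\pi^{\rm FIDS}$ of \cite{song} is FIDS$(n,K)$. The two bounds we improve are the following.

\begin{proposition}[\cite{min}; \cite{song}, Theorem 3.2]\label{prop:old}
Under Assumption~\ref{ass},
\[
\Reg(\pi^{\rm TS},n)\le\sigma\sqrt{2Kn\cH},\qquad \Reg(\pi^{\rm FIDS},n)\le2\sigma\sqrt{2Kn\cH}.
\]
\end{proposition}

\section{Regret of FIDS}

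We first define the quantities that replace $\cH$. The \emph{future information} of the prior is
\[
\Phi=\sum_{t=1}^nI\bigl(A^\star_{t+1:n};\bR_t\mid\bR_{1:t-1}\bigr).
\]
It measures what a learner who observes every arm finds out about optimal arms before their rounds arrive. It does not depend on the policy. For a given policy and window, put
\[
h_t=H_t(A_t^\star\mid Z_t),\qquad d_t=\E_t[R_{t,A_t^\star}]-\E_t\Bigl[\max_a\E_t[R_{t,a}\mid Z_t]\Bigr],
\]
\[
G=\E\sum_tg_t(\pi_t),\qquad U=\E\sum_th_t,\qquad D=\E\sum_td_t .
\]
Thus $G$ is the future information that the policy actually collects, and $U$ is the entropy that expires without being learned. The quantity $D$ is the regret of an oracle that sees the learner's history and $Z_t$, and then acts greedily. Conditioning on less can only hurt this oracle, so for every policy and window
\begin{equation}\label{eq:D0}
D\le D_0:=\sum_{t=1}^n\E\Bigl[\mu_{t,A_t^\star}-\max_a\E[\mu_{t,a}\mid A^\star_{t+1}]\Bigr]
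\le\sum_{t=1}^n\E\bigl[\mu_{t,A_t^\star}-\mu_{t,A_{t+1}^\star}\bigr].
\end{equation}
Finally, define the constants
\[
L=K-1,\qquad\kappa=\frac{(\lambda+L)^2}{4\lambda},\qquad
\theta=\min\bigl\{L,\,2\sqrt{\log_2K}\bigr\},\qquad M=\max\Bigl\{\kappa,\ \theta+\frac\lambda4\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\pi$ be FIDS$(k,\lambda)$.
\begin{enumerate}
\item[(i)] For every $k$, we have $G\le\Phi\le\cH$ and
\[
\Reg(\pi,n)\le\sigma\sqrt{2\kappa\,n\,G}+\min\bigl\{D,\ 2\sigma U,\ 2\sigma\sqrt{nU}\bigr\}.
\]
\item[(ii)] For $k=n$, we have $G+U=\cH$ and
\[
\Reg(\pi,n)\le\sigma\sqrt{2M\,n\,\cH}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The supporting lemmas are proved in Appendix~\ref{app:lemmas}. The relations among $G$, $U$, $\Phi$ and $\cH$ are Lemma~\ref{lem:budget}. For the regret bounds, fix a round and a history, and write
\[
g=g_t(\pi_t),\qquad h=h_t,\qquad r=\frac{\Delta_t(\pi_t)}{\sigma\sqrt2}.
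\]

\emph{Step 1: two comparison policies.} Let $p^\circ$ be the posterior law of the oracle's arm $B\in\argmax_a\E_t[R_{t,a}\mid Z_t]$, and let $p^\star$ be the posterior law of $A^\star_t$. Since $B$ is a function of $Z_t$, we have $H_t(B\mid Z_t)=0$. Applying Lemma~\ref{lem:match} to $B$ and then to $A_t^\star$ gives
\begin{align}
\Delta_t(p^\circ)&\le\sigma\sqrt{2Lg_t(p^\circ)}+d_t,\label{eq:c1}\\
\Delta_t(p^\star)&\le\sigma\sqrt{2Lg_t(p^\star)}+2\sigma\min\{h,\sqrt h\},\label{eq:c2}\\
\Delta_t(p^\star)&\le\sigma\sqrt{2\bigl(Lg_t(p^\star)+\theta h\bigr)}.\label{eq:c3}
\end{align}
If $g=0$, Lemma~\ref{lem:foc} shows that $g_t\equiv0$ and that $\pi_t$ minimizes $\Delta_t$. The one-round bounds \eqref{eq:one} and \eqref{eq:two} below then follow at once from \eqref{eq:c1}--\eqref{eq:c3}. So assume $g>0$ and put $x=L\sqrt{g/\lambda}$. Lemma~\ref{lem:foc} gives, for every $p$,
\begin{equation}\label{eq:foc}
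r\le\frac{\sqrt{\lambda g}}2+\frac{\Delta_t(p)}{\sigma\sqrt2}-\frac{Lg_t(p)}{2x}.
\end{equation}
We will also use the identity $\frac12\sqrt{\lambda g}+\frac12x=\sqrt{\kappa g}$.

\emph{Step 2: proof of (i).} Substitute \eqref{eq:c1} or \eqref{eq:c2} into \eqref{eq:foc}, and use $\sqrt y-y/(2x)\le x/2$ with $y=Lg_t(p)$. This yields
\begin{equation}\label{eq:one}
\Delta_t(\pi_t)\le\sigma\sqrt{2\kappa g}+\min\bigl\{d_t,\ 2\sigma h,\ 2\sigma\sqrt h\bigr\}.
\end{equation}
The regret equals $\E\sum_t\Delta_t(\pi_t)$. By Cauchy--Schwarz, $\E\sum_t\sqrt{g_t(\pi_t)}\le\sqrt{nG}$ and $\E\sum_t\sqrt{h_t}\le\sqrt{nU}$. This proves (i).

\emph{Step 3: proof of (ii).} Substituting \eqref{eq:c3} into \eqref{eq:foc} gives $r\le f(h)$, where
\[
f(h)=\frac{\sqrt{\lambda g}}2+\sup_{y\ge0}\Bigl\{\sqrt{y+\theta h}-\frac y{2x}\Bigr\}
=\begin{cases}
\frac12\sqrt{\lambda g}+\sqrt{\theta h},&h\ge x^2/\theta,\\[3pt]
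\sqrt{\kappa g}+\theta h/(2x),&0\le h\le x^2/\theta.
\end{cases}
\]
In the first range, Cauchy--Schwarz gives $f(h)\le\sqrt{(\lambda/4+\theta)(g+h)}\le\sqrt{M(g+h)}$. In the second range, $f$ is affine and $h\mapsto\sqrt{M(g+h)}$ is concave. The inequality $f(h)\le\sqrt{M(g+h)}$ holds at $h=0$ because $\kappa\le M$, and at $h=x^2/\theta$ by the first case. It therefore holds in between. Thus
\begin{equation}\label{eq:two}
\Delta_t(\pi_t)\le\sigma\sqrt{2M(g+h)}.
\end{equation}
Summing and applying Cauchy--Schwarz gives $\Reg(\pi,n)\le\sigma\sqrt{2Mn(G+U)}$, which proves (ii).
\end{proof}

We now specialize to the algorithm of \cite{song}.

\begin{corollary}\label{cor:main}
Let $\kappa_K=K-1+\frac1{4K}$. Under Assumption~\ref{ass},
\begin{align}
\Reg(\pi^{\rm FIDS},n)&\le\sigma\sqrt{2\kappa_K\,n\,\Phi}+\min\bigl\{D,\ 2\sigma\cH,\ 2\sigma\sqrt{n\cH}\bigr\},\label{eq:A}\\
\Reg(\pi^{\rm FIDS},n)&\le\sigma\sqrt{2M\,n\,\cH},\label{eq:B}
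\end{align}
where $M\le K-\frac16$ for all $K\ge2$, and $M=\kappa_K$ for $K\ge6$. For FIDS$(n,K-1)$, the same bounds hold with $K-1$ in place of $\kappa_K$.
\end{corollary}

\begin{proof}
We have $\kappa=\kappa_K$ for $\lambda=K$, and $\kappa=K-1$ for $\lambda=K-1$. For $K=2,3,4,5$, the number $\theta+K/4$ is at most $1.5$, $2.75$, $3.83$ and $4.30$ respectively. For $K\ge6$ we have $\theta+K/4\le K-1$: the inequality $2\sqrt{\log_2K}\le\frac34K-1$ holds at $K=6$, and from there on its left side has the smaller derivative.
\end{proof}

\begin{remark}
Our lemmas also sharpen the analysis of TS. Lemma~\ref{lem:match}(a,b) with $B=A_t^\star$ shows that TS satisfies Theorem~\ref{thm:main} with $\kappa=M=K-1$, provided that $D$ is deleted from the minimum. The bound involving $D$ is what separates the two algorithms: Example~\ref{ex:safe} shows that TS satisfies no constant multiple of it.
\end{remark}

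\subsection{Illustrative Examples: When Is Entropy the Wrong Measure?}\label{sec:examples}

We give three examples. The calculations for all of them are in Appendix~\ref{app:examples}.

\begin{example}[Drifting Gaussian means]\label{ex:ar}
Let $K=2$ and $0<\beta\le1/4$. The two mean sequences are independent and stationary, with $\mathcal N(0,1)$ marginals and
\[
\mu_{t+1,a}=\sqrt{1-\beta^2}\,\mu_{t,a}+\beta\xi_{t,a},\qquad \xi_{t,a}\sim\mathcal N(0,1)\text{ i.i.d.}
\]
Rewards are $R_{t,a}\sim\mathcal N(\mu_{t,a},1)$. Assumption~\ref{ass} holds with $\sigma=\sqrt2$.
\end{example}

When the two means are close, the optimal arm flips repeatedly at a scale that the rewards cannot resolve. These flips dominate $\cH$ but contribute little to $\Phi$. For $n\ge2$ we have
\begin{equation}\label{eq:ar}
\cH=\Omega(n\beta),\qquad\Phi=O\Bigl(n\beta^{3/2}\sqrt{\ln\tfrac1\beta}+\ln\tfrac1\beta\Bigr),\qquad D\le n\beta^2+1 .
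\end{equation}
Both bounds in Proposition~\ref{prop:old} are therefore $\Omega(n\beta^{1/2})$, whereas \eqref{eq:A} gives
\[
\Reg(\pi^{\rm FIDS},n)=O\Bigl(n\beta^{3/4}\ln^{1/4}\tfrac1\beta+\sqrt{n\ln\tfrac1\beta}\Bigr).
\]
At $\beta=n^{-1/2}$, the guarantee improves from order at least $n^{3/4}$ to $\widetilde O(n^{5/8})$. This compares the general bounds; we do not claim that $\beta^{3/4}$ is the optimal rate for this model.

\begin{example}[Reversible optimal arm]\label{ex:rev}
Let $(A_t^\star)$ be a stationary reversible Markov chain. Given the chain, the $\nu_t=(\nu_{t,a})_a$ are independent, and each is drawn from a fixed kernel that depends only on $A_t^\star$. Suppose that Assumption~\ref{ass} holds.
\end{example}

Here no policy has regret below $D_0$, so FIDS is close to Bayes optimal:
\begin{equation}\label{eq:rev}
\Reg(\pi^{\rm FIDS},n)-\inf_\pi\Reg(\pi,n)\le\sigma\sqrt{2\kappa_K\,n\min\bigl\{\cH,\ nI(A_1^\star;A_2^\star)\bigr\}}.
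\end{equation}
The right side is small both when the chain moves slowly and when it mixes quickly. In i.i.d.\ environments it vanishes and \eqref{eq:A} is an equality. For the memoryless environment of \cite[Example 3.1]{song}, our bound is the true regret $0.05n$, while the earlier bound for FIDS exceeds $1.6n$.

\begin{example}[Announced safe arm]\label{ex:safe}
Let $K=2$, $n\ge3$ and $\delta=1/n$. Let $S_1,\dots,S_{n+1}$ be uniform on $\{1,2\}$ and $C_1,\dots,C_n$ uniform on $\{0,1\}$, all independent. In round $t$, arm $S_t$ pays $1-\delta$ and the other arm pays $C_t$. Both arms also pay a bonus of $\delta(S_{t+1}-1)/2$. Rewards are deterministic given $\nu$, and $\sigma=1$.
\end{example}

Each reward reveals the next safe arm but says nothing about which arms will be optimal. We have $\Phi=0$ and $D<1$, so
\[
\Reg(\pi^{\rm FIDS},n)<1,\qquad\text{whereas}\qquad\Reg(\pi^{\rm TS},n)=n/4 .
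\]
Changing the target of TS does not make the earlier bounds small here. The satisficing and rate--distortion results of \cite{min} pay for the loss of a surrogate arm sequence $B_{1:n}$ and for its information about the environment. In this example, every surrogate satisfies
\begin{equation}\label{eq:sat}
\E\sum_t(\mu_{t,A_t^\star}-\mu_{t,B_t})+\sqrt{n\,I(B_{1:n};\nu)/2}\ \ge\ n/4 .
\end{equation}
Measuring information about future \emph{rewards}, as in \cite{liu}, does not help either, since
\[
\sum_tI(\bR_{t+1:n};\bR_t\mid\bR_{1:t-1})\ge(n-1)\ln2 .
\]

\section{Truncated Windows and Learned Policies}\label{sec:window}

The supervised-learning method of \cite{song} uses a short window and plugs estimates into \eqref{eq:fids}. Neither change alters the form of the leading term.

\begin{corollary}\label{cor:window}
Let Assumption~\ref{ass} hold and let $k\ge1$.
\begin{enumerate}
\item[(a)] Suppose that the means in each round differ by at most $b$, and let $S$ be the expected number of changes of the optimal arm. Then FIDS$(k,K)$ has regret at most
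\[
\sigma\sqrt{2\kappa_Kn\Phi}+b(S+1).
\]
\item[(b)] Suppose that $\lambda\ge K-1$ and that $\pi_t$ is within $\zeta_t$ of the maximum in \eqref{eq:fids}. Then
\[
\Reg(\pi,n)\le\sigma\sqrt{2\lambda n\Phi}+D+\E\sum_t\zeta_t .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(i) and \eqref{eq:D0}. For (b), compare $\pi_t$ with $p^\circ$ and use \eqref{eq:c1}:
\[
\Delta_t(\pi_t)-\sigma\sqrt{2\lambda g_t(\pi_t)}\le\Delta_t(p^\circ)-\sigma\sqrt{2\lambda g_t(p^\circ)}+\zeta_t\le d_t+\zeta_t .
\]
Now sum as before. The bound $G\le\Phi$ holds for any policy by Lemma~\ref{lem:budget}.
\end{proof}

For instance, suppose that the estimated means are accurate to within $\alpha_t$, and that the estimated informations are nonnegative and accurate to within $\alpha_t'$. The plug-in maximizer then has $\zeta_t\le2\alpha_t+2\sigma\sqrt{2\lambda\alpha'_t}$.

\section{Tightness of the Bound}\label{sec:tight}

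Example~\ref{ex:rev} shows that the coefficient of $D$ in \eqref{eq:A} cannot be reduced. The next proposition, proved in Appendix~\ref{app:lower}, calibrates the other terms.

\begin{proposition}\label{prop:lower}
Each of the following holds for some prior satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $0<\delta\le\frac1{10}$ and $\delta^{-2}\ln(K/\delta)\le\eta\le\delta^2n/(6K)$, then $\Phi\le\cH\le\eta$ and every policy has regret at least $(1-6\delta)\,\sigma\sqrt{2(K-1)n\eta}$.
\item[(b)] If $\ln2\le\eta\le n\ln K$, then $\Phi=0$, $\cH\le\eta$ and every policy has regret at least $c\,\sigma\min\{\eta,\sqrt{n\eta}\}$, where $c>0$ is universal.
\end{enumerate}
\end{proposition}

Letting $\delta\to0$ in (a) shows that no policy satisfies \eqref{eq:A} or \eqref{eq:B} with a constant below $K-1$. The leading coefficient in \eqref{eq:A} is thus within a factor $\bigl(1+\frac1{4K(K-1)}\bigr)^{1/2}$ of optimal, and it is exactly optimal for $\lambda=K-1$. Part (b) shows that the additive entropy term has the right order.

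\section{Conclusion}

The exploration cost of FIDS is governed by the information that rewards carry about future optimal arms. The rest of the entropy costs an additive term, which is at most the regret of an oracle that knows those arms. This gives FIDS a better entropy bound than the one previously known for TS, together with a guarantee that TS does not have. We have not determined the best constant for FIDS in \eqref{eq:B} when $K\le5$, or the true rate of FIDS in Example~\ref{ex:ar}.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori, A. Gy\"orgy and N. Lazi\'c. A new look at dynamic regret for non-stationary stochastic bandits. \emph{JMLR}, 2023.
\bibitem{bubeck} S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681.
\bibitem{cesa} N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. \emph{Journal of the ACM}, 1997.
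\bibitem{chase} Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
\bibitem{cover} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, 2006.
\bibitem{lad} F. Lad, G. Sanfilippo and G. Agr\`o. Extropy: complementary dual of entropy. \emph{Statistical Science}, 2015.
\bibitem{liu} Y. Liu, X. Kuang and B. Van Roy. Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.
\bibitem{min} S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. \emph{ICML}, 2023. Extended version: arXiv:2302.04452.
\bibitem{ids} D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. \emph{NeurIPS}, 2014.
\bibitem{rvr} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem{zou} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
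\bibitem{seldin} Y. Seldin and G. Lugosi. A lower bound for multi-armed bandits with expert advice. \emph{EWRL}, 2016.
\bibitem{song} Y. Song, A. Russo and A. Pacchiano. Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981, 2026.
\bibitem{suk} J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem{topsoe} F. Tops\o e. Bounds for entropy and divergence for distributions over a two-element set. \emph{JIPAM}, 2001.
\end{thebibliography}

\appendix

\section{More Related Work}\label{app:related}

\paragraph{Nonstationary Bandit Learning.}
Min and Russo \cite{min} analyze probability matching on surrogate arm sequences, and our comparison policy $p^\circ$ is of this kind. Their rate--distortion bound requires the policy to be built around the chosen surrogate, whereas FIDS competes with $p^\circ$ without modification. Their bound can be smaller than ours on some priors; Example~\ref{ex:safe} shows that it does not imply ours. Frequentist methods \cite{abbasi,suk} adapt to the number of changes of the optimal arm without using a prior.

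The work closest in spirit is that of Liu, Kuang and Van Roy \cite{liu}. They bound the regret of Predictive Sampling, against a weaker benchmark, by information about future rewards. We take from them the idea of counting only predictive information and of an oracle that sees the future. The use of reversibility also comes from that line of work, and Example~\ref{ex:safe} builds on their coin-tossing example. They leave open what happens when the learning target is the sequence of future optimal actions, which is the target studied here.

\paragraph{Information-Directed Methods.}
FIDS descends from information-directed sampling \cite{ids}. Lemma~\ref{lem:match} refines the information-ratio bound of \cite{rvr}. It treats the indicator of each arm separately, as Bubeck and Sellke \cite{bubeck} do, and its term $\sqrt{2h}$ is akin to the selection-bias bound of \cite{zou}. The step we add is to split each covariance into a part explained by the future and a remainder that carries no factor of $K$.

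\paragraph{Lower Bounds.}
Min and Russo \cite{min} give a lower bound for a family of nonstationary problems. Proposition~\ref{prop:lower}(a) uses random experts, in the tradition of \cite{cesa,seldin,chase}, with a standard stopped change of measure. We include it only to calibrate Theorem~\ref{thm:main}.

\section{Information Theoretic Preliminaries}

We use the chain rule and the data-processing inequality freely \cite{cover}. Write $h_2$ for the binary entropy. The two lemmas below are known \cite{rvr,topsoe,lad}, and we include their short proofs.

\begin{lemma}\label{lem:dv}
If $X$ is centered and $\sigma$-sub-Gaussian and $W$ takes finitely many values, then $\E\bigl[\E[X\mid W]^2\bigr]\le2\sigma^2I(W;X)$.
\end{lemma}

\begin{proof}
The Donsker--Varadhan inequality gives $s\,\E[X\mid W=w]\le\mathrm{KL}(P_{X\mid W=w}\|P_X)+s^2\sigma^2/2$ for all real $s$. Take $s=\E[X\mid W=w]/\sigma^2$ and average over $w$.
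\end{proof}

\begin{lemma}\label{lem:h2}
For $x\in[0,1]$ we have $h_2(x)\ge4\ln2\cdot x(1-x)$. For a probability vector $q$ we have $\sum_ah_2(q_a)\le2H(q)$.
\end{lemma}

\begin{proof}
With $y=2x-1$, we have $\ln2-h_2(x)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le y^2\ln2$. This is the first claim.

The second claim is $\sum_af(q_a)\ge0$, where $f(x)=-x\ln x+(1-x)\ln(1-x)$. On $[0,\frac12]$ the function $f$ is concave and vanishes at both ends, so it is nonnegative and subadditive there. This settles the case where all $q_a\le\frac12$. If instead $q_1>\frac12$, say, then $\sum_{a\ge2}f(q_a)\ge f(1-q_1)=-f(q_1)$.
\end{proof}

\section{Supporting Lemmas in the Proof of Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{lemma}\label{lem:budget}
For every policy and window, $G\le\Phi\le\cH$. If $k=n$, then $G+U=\cH$.
\end{lemma}

\begin{proof}
Let $W_0$ be constant, and let each $W_t$ determine $W_{t-1}$. By the chain rule,
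\[
H(A^\star_{t:n}\mid W_{t-1})=H(A_t^\star\mid A^\star_{t+1:n},W_{t-1})+I(A^\star_{t+1:n};W_t\mid W_{t-1})+H(A^\star_{t+1:n}\mid W_t).
\]
Summing over $t$ gives
\begin{equation}\label{eq:tele}
\cH=\sum_tH(A_t^\star\mid A^\star_{t+1:n},W_{t-1})+\sum_tI(A^\star_{t+1:n};W_t\mid W_{t-1}).
\end{equation}
Given $\cF_{t-1}$, the action $A_t$ is independent of $(Z_t,\bR_t)$. Hence $\E g_t(\pi_t)=I(Z_t;\cF_t\mid\cF_{t-1})$. For $k=n$, taking $W_t=\cF_t$ in \eqref{eq:tele} gives $\cH=U+G$.

Taking $W_t=\bR_{1:t}$ instead gives $\cH=U'+\Phi$, where $U'=\sum_tH(A_t^\star\mid A^\star_{t+1:n},\bR_{1:t-1})\ge0$. The history $\cF_{t-1}$ is a function of $\bR_{1:t-1}$ and of independent randomness. So $U\ge U'$, and therefore $G\le\Phi$ when $k=n$. For a fixed policy, shortening the window can only decrease $G$, by data processing.
\end{proof}

\begin{lemma}\label{lem:match}
Let $R_1,\dots,R_K$ be random variables such that each $X_a=R_a-\E R_a$ is $\sigma$-sub-Gaussian. Let $Z$ take finitely many values and let $B$ take values in $\cA$; the joint law of all these variables is arbitrary. Put $p_a=\Prob(B=a)$, $i_a=I(Z;R_a)$, $g=\sum_ap_ai_a$, $h=H(B\mid Z)$ and
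\[
V=\frac{\E R_B-\sum_ap_a\E R_a}{\sigma\sqrt2}.
\]
Then:
\begin{enumerate}
\item[(a)] $V\le\sqrt{Lg}+\min\bigl\{h/\sqrt{\ln2},\ \sqrt{2h}\bigr\}$;
\item[(b)] $V\le\sqrt{L(g+h)}$;
\item[(c)] $V\le\sqrt{Lg+\theta h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $2\sigma^2=1$. With $Y_a=\mathbf 1\{B=a\}$, we then have $V=\sum_a\E[X_aY_a]$. Define
\[
q_a=\E[Y_a\mid Z],\qquad v_a=\E[q_a(1-q_a)],\qquad e_a=H(Y_a\mid Z)=\E h_2(q_a),
\]
\[
N_a=\E[X_a\mid Z],\qquad N_a'=\E[X_a\mid Z,Y_a],\qquad u_a=\E N_a^2 .
\]
Note that $v_a=\E(Y_a-q_a)^2$ and $\Var q_a+v_a=p_a(1-p_a)$. Applying Lemma~\ref{lem:dv} to $Z$ and to $(Z,Y_a)$ gives
\begin{equation}\label{eq:u}
u_a\le i_a,\qquad u_a+\E(N'_a-N_a)^2=\E(N_a')^2\le i_a+e_a .
\end{equation}

\emph{(a)} We have $\E N_a=0$, and $N'_a-N_a$ is orthogonal to all functions of $Z$. Therefore
\begin{align*}
\E[X_aY_a]&=\E[N_a(q_a-p_a)]+\E[(N'_a-N_a)(Y_a-q_a)]\\
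&\le\sqrt{u_a\Var q_a}+\sqrt{(i_a-u_a+e_a)\,v_a}\\
&\le\sqrt{u_a\Var q_a}+\sqrt{(i_a-u_a)\,v_a}+\sqrt{e_av_a}\\
&\le\sqrt{i_a\,p_a(1-p_a)}+\sqrt{e_av_a}.
\end{align*}
The second line uses Cauchy--Schwarz and \eqref{eq:u}. The last line applies Cauchy--Schwarz to the first two terms.

Since $\sum_a(1-p_a)=L$, we have $\sum_a\sqrt{i_ap_a(1-p_a)}\le\sqrt{Lg}$. Lemma~\ref{lem:h2} gives $v_a\le e_a/(4\ln2)$ and $\sum_ae_a\le2h$, and clearly $\sum_av_a\le1$. Hence
\[
\sum_a\sqrt{e_av_a}\le\frac{\sum_ae_a}{2\sqrt{\ln2}}\le\frac h{\sqrt{\ln2}},\qquad
\sum_a\sqrt{e_av_a}\le\sqrt{\sum_ae_a\sum_av_a}\le\sqrt{2h}.
\]

\emph{(b)} By \eqref{eq:u} and $e_a\le h$,
\[
\E[X_aY_a]=\E[N'_a(Y_a-p_a)]\le\sqrt{(i_a+h)\,p_a(1-p_a)}.
\]
Sum over $a$ and use Cauchy--Schwarz.

\emph{(c)} The bound with $L$ in place of $\theta$ is (b). For the other bound we may assume $V>\sqrt{Lg}$. The sub-Gaussian maximal inequality gives $V\le\E\max_aX_a\le\sqrt{\ln K}$. So by (a),
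\[
V^2-Lg=\bigl(V-\sqrt{Lg}\bigr)\bigl(V+\sqrt{Lg}\bigr)\le\frac h{\sqrt{\ln2}}\cdot2\sqrt{\ln K}=2h\sqrt{\log_2K}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:foc}
Let $\pi_t$ satisfy \eqref{eq:fids} and let $g=g_t(\pi_t)$. If $g>0$, then for all $p\in\Delta(\cA)$,
\[
\Delta_t(\pi_t)\le\Delta_t(p)+\sigma\sqrt{2\lambda}\;\frac{g-g_t(p)}{2\sqrt g}.
\]
If $g=0$, then $g_t(p)=0$ and $\Delta_t(\pi_t)\le\Delta_t(p)$ for all $p$.
\end{lemma}

\begin{proof}
The distribution $\pi_t$ maximizes $-\Delta_t+\sigma\sqrt{2\lambda g_t}$, and both $\Delta_t$ and $g_t$ are linear. If $g>0$, the claim says that the derivative of this objective at $\pi_t$ in the direction $p-\pi_t$ is nonpositive, which holds at a maximizer. If $g=0$ and $g_t(p)>0$ for some $p$, that derivative is $+\infty$, a contradiction. So in this case $g_t\equiv0$ and the objective is $-\Delta_t$.
\end{proof}

\section{Other Results}

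\subsection{Calculations for the Examples}\label{app:examples}

\paragraph{Example~\ref{ex:ar}.}
Assumption~\ref{ass} holds because the posterior of each $\mu_{t,a}$ is Gaussian with variance at most $1$. Let $\rho=\sqrt{1-\beta^2}$, and put
\[
X_t=(\mu_{t,1}-\mu_{t,2})/\sqrt2,\qquad Y_t=(R_{t,1}-R_{t,2})/\sqrt2 .
\]
Then $X$ follows the same autoregression as each arm, $Y_t$ is $X_t$ plus standard normal noise, and $A_t^\star$ is determined by $\sign X_t$. The sums over the two arms are independent of $(X,Y)$, so $\Phi=\sum_tI(A^\star_{t+1:n};Y_t\mid Y_{1:t-1})$. We extend $X$ beyond round $n$ when convenient.

\emph{Entropy.} By the Markov property, $\cH\ge\sum_{t<n}H(A_t^\star\mid X_{t+1})$. Given $X_{t+1}$, the law of $X_t$ is $\mathcal N(\rho X_{t+1},\beta^2)$. The event $|X_{t+1}|\le\beta$ has probability $\Omega(\beta)$. On this event each sign of $X_t$ has conditional probability at least $\Prob(\mathcal N(0,1)>1)$. Thus $\cH=\Omega(n\beta)$.

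\emph{Oracle regret.} For $t<n$,
\[
\E[\mu_{t,A_t^\star}-\mu_{t,A^\star_{t+1}}]=\tfrac1{\sqrt2}\,\E[X_t(\sign X_t-\sign X_{t+1})]=\frac{1-\rho}{\sqrt\pi}\le\beta^2 .
\]
Round $n$ contributes $1/\sqrt\pi$. So \eqref{eq:D0} gives $D\le n\beta^2+1$.

\emph{Future information.} Given $Y_{1:t-1}$, we have $X_t\sim\mathcal N(m_t,v_t)$, where $m_t\sim\mathcal N(0,1-v_t)$, $v_1=1$ and $v_{t+1}=(v_t+\beta^2)/(1+v_t)$. The excess $u_t=v_t-\beta$ satisfies $0\le u_{t+1}\le u_t/(1+u_t)$, so $v_t\le\beta+1/t$.

Condition on $Y_{1:t-1}$, and let $J$ be the mutual information between $A^\star_{t+1:n}$ and $Y_t$ under this conditioning. We always have $J\le\frac12\ln(1+v_t)\le v_t/2$. So the rounds $t<1/\beta$ contribute $O(\ln\frac1\beta)$ to $\Phi$. For $t\ge1/\beta$ we have $v_t\le2\beta\le\frac12$, so $J\le\beta$ and the density of $m_t$ is at most $1$.

Fix $t\ge1/\beta$, and put $\ell=32\ln\frac1\beta$ and $w=\min\{m_t^2,1\}/\ell$. Suppose first that $w\ge4\beta$. Let $T=\lfloor w/(2\beta^2)\rfloor$, so that $w/4\le T\beta^2\le w/2$. For $1\le j\le T$, the variable $X_{t+j}$ has mean $\rho^jm_t$ with $\rho^{2j}\ge\frac12$, and variance at most $v_t+T\beta^2\le w$. Its sign therefore differs from that of $m_t$ with probability at most $e^{-m_t^2/(4w)}\le\beta^8$. Since $h_2(x)\le2\sqrt x$, the entropy of these $T$ signs is at most $2T\beta^4\le\beta^2$.

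Next, $\Var X_{t+T}\ge1-\rho^{2T}\ge T\beta^2/2\ge w/8$. So the correlation $\varrho$ between $X_{t+T}$ and $Y_t$ satisfies $\varrho^2\le8v_t^2/w\le32\beta^2/w$. Also $\varrho^2\le v_t\le\frac12$, and hence $I(X_{t+T};Y_t)=-\frac12\ln(1-\varrho^2)\le\varrho^2$.

The sequence $A^\star_{t+1:n}$ is a function of those $T$ signs and of $(X_s)_{s\ge t+T}$. The chain rule and the Markov property give
\[
J\le I(X_{t+T};Y_t)+\beta^2\le33\beta^2/w .
\]
If instead $w<4\beta$, this bound follows from $J\le\beta$. Using $1/w\le\ell/m_t^2+\ell$, we conclude that
\[
\E J\le\int_{\mathbb R}\min\Bigl\{\beta,\frac{33\beta^2\ell}{m^2}\Bigr\}dm+33\beta^2\ell=4\sqrt{33\beta^3\ell}+33\beta^2\ell=O\bigl(\beta^{3/2}\sqrt\ell\bigr).
\]
This proves \eqref{eq:ar}.

\paragraph{Example~\ref{ex:rev}.}
Let $t\ge2$. Given $A^\star_{t-1}$, the environment $\nu_t$ is independent of $(\cF_{t-1},A_t)$. So every policy has
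\[
\E\mu_{t,A_t}\le\E\max_a\E[\mu_{t,a}\mid A^\star_{t-1}].
\]
By reversibility, $(\nu_t,A^\star_{t-1})$ has the law of $(\nu_{t-1},A_t^\star)$. The regret in round $t$ is therefore at least term $t-1$ of $D_0$. By stationarity, the regret in round $1$ is at least term $n$ of $D_0$. Hence $D\le D_0\le\inf_\pi\Reg(\pi,n)$.

For $t<n$, data processing gives
\[
I(A^\star_{t+1:n};\bR_t\mid\bR_{1:t-1})\le I(A^\star_{t+1:n};\bR_{1:t})\le I(A^\star_{t+1};A_t^\star).
\]
So $\Phi\le nI(A_1^\star;A_2^\star)$, and \eqref{eq:rev} follows from \eqref{eq:A}.

\paragraph{Example~\ref{ex:safe}.}
We have $A_t^\star=S_t$ exactly when $C_t=0$. So $A^\star_{t+1:n}$ is uniform and independent of $(S_{1:n+1},C_{1:t})$, and hence of $\bR_{1:t}$. Thus $\Phi=0$. For the same reason TS plays uniformly at random. The expected gap between the arms is $\frac12$, so TS has regret $n/4$.

The six possible rewards are distinct, so $R_t$ reveals $S_{t+1}$. From round $2$ on, the oracle can play $S_t$ and lose $\delta/2$ per round in expectation. Hence $D\le\frac14+(n-1)\delta/2<1$. Both $\bR_t$ and $\bR_{t+1}$ determine $S_{t+1}$, which is independent of $\bR_{1:t-1}$. This gives the lower bound $(n-1)\ln2$ on the information about future rewards.

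For \eqref{eq:sat}, remove the common bonus, which does not affect regret. The means in round $t$ then lie in $[0,1]$ and depend only on $(S_t,C_t)$, and each fixed arm loses $\frac14$ in expectation. Pinsker's inequality, applied given each value of $B_t$, and Jensen's inequality yield
\[
\E[\mu_{t,A_t^\star}-\mu_{t,B_t}]\ge\tfrac14-\sqrt{I\bigl(B_t;(S_t,C_t)\bigr)/2}.
\]
The pairs $(S_t,C_t)$ are independent and are functions of $\nu$, so these informations sum to at most $I(B_{1:n};\nu)$. Cauchy--Schwarz now gives \eqref{eq:sat}.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Part (a).}
Put $N=\lfloor e^\eta\rfloor$, $\ell=6K\delta^{-2}\ln K$ and $m=\lceil(1+\delta)n/K\rceil\le(1+2\delta)n/K$.

\emph{The prior.} There exist $x^1,\dots,x^N\in\cA^n$ such that every sequence in $\cA^n$ agrees in at least $m$ positions with at most $\ell$ of them. To see this, draw them independently and uniformly, and let $j=\lfloor\ell\rfloor+1$. By the Chernoff and union bounds, the property fails with probability at most
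\[
K^nN^je^{-j\delta^2n/(3K)}\le e^{n\ln K-j\delta^2n/(6K)}<1 .
\]
Fix such sequences, and set
\[
\gamma=(1-3\delta)K\sqrt{\frac{2\eta}{Ln}},\qquad s=\frac{\sigma}{\sqrt{1+\gamma^2/4}},\qquad\varepsilon=\gamma s .
\]
Since $\gamma^2\le4K\eta/n\le\delta^2$, we have $s\ge(1-\delta)\sigma$. Draw $i$ uniformly from $\{1,\dots,N\}$ and let $R_{t,a}\sim\mathcal N(\varepsilon\mathbf 1\{a=x^i_t\},s^2)$. Then $\cH\le\ln N\le\eta$. Assumption~\ref{ass} holds by Hoeffding's lemma, because $\varepsilon^2/4+s^2=\sigma^2$.

\emph{Change of measure.} Fix a policy. Let $P_i$ be the law of the history given $i$, and let $Q$ be its law when every reward is $\mathcal N(\varepsilon/K,s^2)$. Put $y_t=\mathbf 1\{A_t=x_t^i\}$ and $E_i=\{\sum_ty_t\ge m\}$. By the choice of the sequences, $\sum_iQ(E_i)\le\ell$.

Let $\tau$ be the first round in which the running sum of the $y_t$ reaches $m$, or $n$ if there is none. The event $E_i$ is determined by $\cF_\tau$. Under $P_i$, the likelihood ratio $\Lambda=dP_i/dQ$ on $\cF_\tau$ satisfies
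\[
\ln\Lambda=\sum_{t\le\tau}\Bigl(b_t\xi_t+\frac{b_t^2}2\Bigr),\qquad b_t=\gamma\Bigl(y_t-\frac1K\Bigr),
\]
where $\xi_t$ is standard normal given $(\cF_{t-1},A_t)$. On every path,
\[
\sum_{t\le\tau}b_t^2\le\gamma^2\Bigl[\Bigl(1-\frac2K\Bigr)m+\frac n{K^2}\Bigr]\le v:=2(1+2\delta)(1-3\delta)^2\eta .
\]
The variable $\exp\sum_{t\le\tau}(\delta b_t\xi_t-\delta^2b_t^2/2)$ has mean $1$ under $P_i$. Hence
\[
\E_{P_i}\Lambda^\delta\le e^{\delta(1+\delta)v/2}\le e^{\delta(1-2\delta)\eta},
\]
and Markov's inequality gives $P_i(\Lambda>e^{(1-\delta)\eta})\le e^{-\delta^2\eta}$. It follows that $P_i(E_i)\le e^{-\delta^2\eta}+e^{(1-\delta)\eta}Q(E_i)$. Averaging over $i$ and using $N\ge e^\eta/2$,
\[
\frac1N\sum_iP_i(E_i)\le e^{-\delta^2\eta}+2\ell e^{-\delta\eta}\le\frac\delta K+12\Bigl(\frac\delta K\Bigr)^8\le\delta .
\]

\emph{Regret.} Outside $E_i$, the learner misses the optimal arm in at least $n-(1+\delta)n/K\ge(1-\delta)nL/K$ rounds. Therefore
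\[
\Reg(\pi,n)\ge(1-\delta)^2\,\varepsilon\,\frac{nL}K\ge(1-\delta)^3(1-3\delta)\,\sigma\sqrt{2Ln\eta}\ge(1-6\delta)\,\sigma\sqrt{2Ln\eta}.
\]

\paragraph{Part (b).}
If $\eta\le n\ln2$, let $j=2$ and $n_0=\lfloor\eta/\ln2\rfloor$. Otherwise let $j=\lfloor e^{\eta/n}\rfloor\in[2,K]$ and $n_0=n$. Rewards equal their means. In each of the first $n_0$ rounds, arms $1,\dots,j$ have fresh independent $\mathcal N(0,\sigma^2)$ means, and every other arm has mean $\mu_{t,1}-1$. In later rounds, arm $1$ pays $1$ and the others pay $0$.

The rounds are independent, so Assumption~\ref{ass} holds, $\Phi=0$ and $\cH=n_0\ln j\le\eta$. In each of the first $n_0$ rounds, any policy earns at most $0$ in expectation. The optimal arm earns the expected maximum of $j$ independent $\mathcal N(0,\sigma^2)$ variables, which is at least $c'\sigma\sqrt{\ln j}$ for a universal $c'>0$. Finally, $n_0\sqrt{\ln j}$ is at least $\eta/2$ in the first case and at least $\sqrt{n\eta/2}$ in the second. \qed

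\end{document}
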